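# Adaptive Reuse of Positive and Unlabeled Data at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When the class prior is known, the risk of a fixed classifier can be estimated from positive and unlabeled (PU) data at the parametric rate. A training procedure, however, chooses each classifier after seeing earlier estimates, and it can overfit them. General remedies either pay a power of the number $k$ of estimates or slow the rate to a cube root. We give an efficient estimator that, for bounded losses, pays only $\sqrt{\log k}$ and a factor polylogarithmic in the sample size. It applies to every procedure that learns about the labels only through the estimates, whatever its model. Its target is the fully supervised empirical risk on the pooled sample, and a variant estimates the true risk when the marginal distribution is known.

Two consequences follow. First, every distribution-free statistical query learner with $k$ queries of tolerance $\alpha$ can be run on $\widetilde O(\alpha^{-2}\log k)$ PU samples. Second, for linearly separable classes in $d$ dimensions, a polynomial-time algorithm finds a *linear* classifier with error $\widetilde O(\sqrt{d/n}+\sqrt{d/n'})$ from $n$ positive and $n'$ unlabeled samples. No margin or distributional assumption is needed, and the bit length of the patterns enters the error only logarithmically. The second result extends to Massart noise, with the known bound on the noise rate as the benchmark.

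## 1. Introduction

Suppose that a classifier must be trained from a positive sample and an unlabeled sample. Its risk can be written without reference to negative data, so it has an unbiased estimator (du Plessis et al., 2014; 2015). In practice this estimator is consulted many times, and each use depends on the previous ones:

- *Iterative training* evaluates losses and gradients at points determined by earlier evaluations. With flexible models, the estimated risk can become negative (Kiryo et al., 2017).
- *Model selection* proposes new candidates in the light of earlier validation scores.
- *Statistical query algorithms*, the classical general route to efficient PU learning (Kearns, 1998; Denis, 1998), consist entirely of such requests.
- *Linear classification without a margin* is carried out through a long sequence of reweighted convex problems, each defined by the solutions of the earlier ones.

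The simplest protection is to use fresh data for each request, which multiplies the sample size by the number $k$ of requests. Differential privacy reduces this factor to $\sqrt k$. It can also reduce it to $\log k$, but then accuracy $\alpha$ costs $\alpha^{-3}$ samples instead of $\alpha^{-2}$ (Bassily et al., 2016).

We show that PU learning need not make this trade. The starting point is the decomposition of du Plessis et al. (2015), in which the labels enter the risk only through a linear term. Once the patterns are pooled, every request is therefore a linear query to one unknown vector in a known Euclidean space. We split the positive sample into logarithmically many groups and learn the *difference* between each two consecutive groups by a lazy online rule. Such a difference is pure noise, so its learner moves only when the procedure has overfitted. The number of moves decays geometrically along the groups, and the last group is never exposed.

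This yields a simulation of every distribution-free statistical query algorithm with almost no cost for adaptivity. It also yields an efficient learner for separable classes that outputs a single linear classifier and needs $\widetilde O(d/\varepsilon^2)$ samples for error $\varepsilon$. Earlier efficient learners without a margin (Blum et al., 1998; Cohen, 1997; Chen et al., 2020; Diakonikolas et al., 2021) need a larger polynomial in $d$. Nearly linear dependence on $d$ was posed as an open problem for Massart noise by Diakonikolas & Zarifis (2024) and Chandrasekaran et al. (2024). We obtain it in that model too, for every fixed noise bound below $1/2$, and again with a linear classifier as output.

## 2. Unbiased PU risk estimation

This section fixes notation and recalls what is known about repeated estimation.

**Setting:** Let $(\boldsymbol x,y)\sim p$ with $y\in\{1,-1\}$, and let the prior $\pi=p(y=1)\in(0,1)$ be known. We are given $n$ samples from $p(\boldsymbol x|y=1)$ and $n'$ samples from $p(\boldsymbol x)$, all independent. Write $\mathbb E_1$ and $\mathbb E_X$ for the two expectations. For a classifier $g$ and a loss $\ell$, du Plessis et al. (2015) use the identity

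$$\mathbb E[\ell(yg(\boldsymbol x))]=\mathbb E_X[\ell(-g(\boldsymbol x))]+\pi\,\mathbb E_1[\ell(g(\boldsymbol x))-\ell(-g(\boldsymbol x))].\tag{1}$$

For a fixed $g$, sample averages estimate Eq. (1) with error $O_p(n^{-1/2}+n'^{-1/2})$.

**Repeated estimation:** A *statistical query* is a function $f(\boldsymbol x,y)$ with values in $[-1,1]$. An answer has *tolerance* $\alpha$ if it is within $\alpha$ of the mean of $f$. Queries are *adaptive* if they may depend on earlier answers. Table 1 lists sufficient sample sizes. One can also use uniform convergence, but the cost is then the complexity of the whole family of possible queries.

*Table 1.* Samples for $k$ adaptive queries of tolerance $\alpha$, up to logarithms of the displayed quantities.

| Method | Samples | Target |
|---|---|---|
| Fresh data (Kearns, 1998; Denis, 1998) | $k/\alpha^2$ | Population |
| Added noise (Bassily et al., 2016) | $\sqrt k/\alpha^2$ | Population |
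| Private multiplicative weights (Bassily et al., 2016) | $\sqrt{\log U}\,\log k/\alpha^3$ | Population, domain of size $U$ |
| Theorem 1 | $\log k/\alpha^2$ | Pooled sample with its true labels |
| Theorem 2 | $\log k/\alpha^2$ | Population, known marginal, fixed $\pi$ |

## 3. Reusable PU risk estimation

This section defines the estimator.

**Pooling:** Let $N=\lfloor\min\{n',n/(2\pi)\}\rfloor$, and assume $N\ge4$. We form a *pool* $\boldsymbol x_1,\dots,\boldsymbol x_N$. Independently for each position, we take the next positive sample with probability $\pi/(1+\pi)$, and otherwise the next unlabeled sample. By the Chernoff bound, the samples run out with probability at most $e^{-n/6}$. We state results for an i.i.d. pool, so this amount should be added to their failure probabilities. Note that

$$N^{-1/2}=O\big(\sqrt{\pi/n}+\sqrt{1/n'}\big).$$

Let $\boldsymbol y\in\{1,-1\}^N$ be the true labels of the pool. For any $f$,

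$$\frac1N\sum_{i}f(\boldsymbol x_i,y_i)=\frac1N\sum_i\frac{f(\boldsymbol x_i,1)+f(\boldsymbol x_i,-1)}2+\langle\boldsymbol q,\boldsymbol y\rangle,\qquad q_i=\frac{f(\boldsymbol x_i,1)-f(\boldsymbol x_i,-1)}{2N}.\tag{2}$$

It therefore suffices to estimate inner products with $\boldsymbol y$.

**Splitting the positive sample:** Let $J=\lceil\log_2N\rceil$. Each pool point taken from the positive sample receives an independent uniform group index $s_i\in\{1,\dots,J\}$. All other points receive $s_i=\infty$. Put $\boldsymbol Y_0=\boldsymbol 0$, and for $1\le j\le J$ define $\boldsymbol Y_j\in\mathbb R^N$ by

$$Y_{j,i}=\begin{cases}1&s_i<j,\\4J-2j+1&s_i=j,\\-1&s_i>j.\end{cases}\tag{3}$$

Each $\boldsymbol Y_j$ with $j\ge1$ is unbiased for $\boldsymbol y$, and its entries are bounded by $B=4J$.

**Lazy learning of the differences:** For a budget of $k$ queries and a failure probability $\delta\in(0,1)$, set

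$$L=\ln(8kJ/\delta),\qquad\theta=\lceil12B\sqrt L\rceil,\qquad\tau=2(J+1)\theta.$$

Each *level* $j\in\{0,\dots,J-1\}$ has a target $\boldsymbol\Delta_j=\boldsymbol Y_{j+1}-\boldsymbol Y_j$ and a vector $\boldsymbol c_j$, initially zero. A nonzero query $\boldsymbol q$ is first scaled by a power of two so that $1/2<\|\boldsymbol q\|_2\le1$. Then, at every level,

$$\text{while }|\langle\boldsymbol q,\boldsymbol\Delta_j-\boldsymbol c_j\rangle|>\theta:\qquad\boldsymbol c_j\leftarrow\boldsymbol c_j+\theta\,\mathrm{sign}(\langle\boldsymbol q,\boldsymbol\Delta_j-\boldsymbol c_j\rangle)\,\boldsymbol q.\tag{4}$$

The answer $A(\boldsymbol q)$ is $\sum_j\langle\boldsymbol q,\boldsymbol c_j\rangle$, with the scaling undone.

**Theorem 1.** *Let $p$ be arbitrary. Consider any procedure that makes at most $k$ adaptive queries. It may see the pool, and even $\boldsymbol y$, but it learns about $s_1,\dots,s_N$ only through the answers. With probability at least $1-\delta$, all of its queries satisfy*

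$$|A(\boldsymbol q)-\langle\boldsymbol q,\boldsymbol y\rangle|\le\tau\|\boldsymbol q\|_2,\qquad\tau=O\Big(\log^2N\sqrt{\log(kJ/\delta)}\Big).$$

*The estimator uses $O((k+N)N\log N)$ arithmetic operations in total.*

For a loss with values in $[0,1]$, take $f(\boldsymbol x,1)=\frac{1+\pi}2\ell(g(\boldsymbol x))$ and $f(\boldsymbol x,-1)=(1+\pi)\ell(-g(\boldsymbol x))$. Eq. (2) is then the class-weighted empirical risk that we would compute if all labels were known, and it is unbiased for Eq. (1) at each fixed $g$. Theorem 1 recovers it within $\tau/\sqrt N$ for every $g$ that the procedure tries. No measure of model complexity appears.

**Known marginal:** If expectations under $p(\boldsymbol x)$ can be evaluated, the true risk can be estimated too. By Eq. (1), we only need $\pi\mathbb E_1[q]$ for functions $q$ with $|q|\le1$.

For this variant, let $J=\lceil\log_2(n/\pi)\rceil$ and assume $2\le J\le n$. Form $J$ disjoint groups of $\lfloor n/J\rfloor$ positive samples, and put $\nu=\lfloor n/J\rfloor/\pi$. Let $Y_j(q)$ be the sum of $q$ over group $j$, divided by $\nu$. Set $Y_0=0$, $\Delta_j=Y_{j+1}-Y_j$, $L=\ln(8kJ/\delta)$ and $\theta=54\sqrt{L/\nu}$. Each level now holds a function $c_j$, initially zero, and uses an exponentiated update in the style of Kivinen & Warmuth (1997):

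$$\text{while }|e|>\theta\text{ for }e=\Delta_j(q)-\mathbb E_X[q\sinh c_j]:\qquad c_j\leftarrow c_j+\tfrac{\theta}{22}\,\mathrm{sign}(e)\,q.$$

The answer is $\sum_j\mathbb E_X[q\sinh c_j]$. If $\theta\ge1$, we simply answer zero.

**Theorem 2.** *Suppose that $p(\boldsymbol x)$ is known, and that a procedure accesses the positive sample only through $k$ adaptive queries with $|q|\le1$. With probability at least $1-\delta$, all loops terminate and every answer differs from $\pi\mathbb E_1[q]$ by at most*

$$(J+1)\theta=O\Big(J^{3/2}\sqrt{\pi\log(kJ/\delta)/n}\Big).$$

## 4. Convex constraints for linear PU classification

This section uses Theorem 1 to find a linear classifier with small zero-one loss.

Assume that $\boldsymbol x\in\mathbb Z^d$ has $b$-bit coordinates, and that $y\,\boldsymbol w_*^\top\boldsymbol x>0$ almost surely for some $\boldsymbol w_*$. A constant coordinate supplies an intercept, and $\boldsymbol x$ may be a vector of basis functions. We set $\mathrm{sign}(0)=1$.

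**Perceptron loss:** The perceptron loss is one of the losses that du Plessis et al. (2015) list as having a linear composite loss. For weights $\omega_i\ge0$ and scores $v_i=\omega_i\boldsymbol w^\top\boldsymbol x_i$, its risk is

$$\sum_i\max(0,-y_iv_i)=\tfrac12\big(\|\boldsymbol v\|_1-\langle\boldsymbol y,\boldsymbol v\rangle\big).$$

This vanishes at $\boldsymbol w_*$. Every choice of weights thus gives a convex constraint on $\boldsymbol w$, whose only unknown part is linear.

**Reweighting:** Let $V=\{(\omega_i\boldsymbol w^\top\boldsymbol x_i)_{i\le N}:\boldsymbol w\in\mathbb R^d\}$, and let $P$ be the orthogonal projection onto $V$. For any nonempty index set $S$, Lemma 5 below provides weights supported in $S$, not all zero, such that $P_{ii}\le6d/|S|$ for all $i$. The $i$th column of $P$ has norm $\sqrt{P_{ii}}$, so the columns can be queried accurately.

**Testing a candidate:** Given $\boldsymbol w$, let $h_i=\mathrm{sign}(\boldsymbol w^\top\boldsymbol x_i)$. Start from $\boldsymbol r=(1,\dots,1)$, where $r_i$ is the share of point $i$ that is not yet certified, and repeat the following steps.

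1. Let $S=\{i:r_i>0\}$. If $|S|<96\tau^2d$, **accept** $\boldsymbol w$.
2. Compute the weights for $S$. Query the columns of $P$, and let $\boldsymbol a\in\mathbb R^N$ be the answers.
3. Let $\kappa$ be the least number of the form $2^m$, $m\in\mathbb Z$, with $\kappa\ge\tau\sqrt{6d/|S|}$. Put $v_i=\omega_i\boldsymbol w^\top\boldsymbol x_i$.
4. If $\langle\boldsymbol a,\boldsymbol v\rangle\le(1-2\kappa)\|\boldsymbol v\|_1$, **return the cut** $\boldsymbol u=\sum_i\omega_i\big(a_i-(1-2\kappa)h_i\big)\boldsymbol x_i$.
5. Otherwise replace each $r_i$ by $r_i-\gamma|v_i|$, where $\gamma=\min_{v_i\ne0}r_i/|v_i|$.

We run the ellipsoid method with this test as its separation routine, and output the first accepted candidate.

Certifying the data piece by piece goes back to Blum et al. (1998) and Diakonikolas et al. (2019). Cutting planes for noisy linear classification were used by Cohen (1997) and Chen et al. (2020). Here all tests, in all iterations, share one sample of nearly linear size.

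## 5. Discussion

This section relates the estimator to two neighboring problems.

**Adaptive data analysis:** Lazy updates are standard in private query release (Hardt & Rothblum, 2010), and Eq. (4) is an additive rule of the kind studied by Gupta et al. (2012). Bounding overfitting by counting transcripts is due to Dwork et al. (2015) and Blum & Hardt (2015). The ingredient added here is to apply these tools to a chain of sample differences. We bound the updates at one level after conditioning on the earlier groups, which removes most of the transcript from the count.

Under cryptographic assumptions, no efficient method can answer many more than $N^2$ arbitrary adaptive queries about a population from $N$ samples (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Theorem 1 avoids this barrier because its target is the labeled pool, and Theorem 2 because the marginal is known. Lyu & Talwar (2025) show that the factor $\alpha^{-3}$ in Table 1 is necessary for methods that must also track the ordinary empirical average. Our estimators are not required to track it.

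**Label noise:** The analysis needs only a martingale property of $\boldsymbol Y_1,\dots,\boldsymbol Y_J$. Vectors with this property can also be generated from one noisy label per point, by a cloning step similar to that of Brennan et al. (2019). This gives Theorem 8.

Without limits on computation, separable PU learning has error $\widetilde O(d/\min\{n,n'\})$ (Liu et al., 2002). For random label noise, Diakonikolas et al. (2023) give evidence that efficient algorithms need a sample size quadratic in $1/\varepsilon$. We prove no lower bound here.

## 6. Theoretical Analysis

We first state the general form of Theorem 1 and then its consequences for learning. All proofs are in Appendix A.

**Lemma 3.** *Let $N\ge4$ and $J=\lceil\log_2N\rceil$. Let $\boldsymbol Y_1,\dots,\boldsymbol Y_J$ be random vectors in $[-B,B]^N$ whose rows $(Y_{1,i},\dots,Y_{J,i})$ are independent over $i$. Suppose that*

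$$\mathbb E[\boldsymbol Y_{j+1}-\boldsymbol Y_j\mid\boldsymbol Y_1,\dots,\boldsymbol Y_{j-1}]=\boldsymbol 0\qquad(1\le j<J),$$

*and put $\boldsymbol\mu=\mathbb E[\boldsymbol Y_J\mid\boldsymbol Y_1,\dots,\boldsymbol Y_{J-1}]$. If a procedure accesses these vectors only through $k$ queries to the estimator (4), then with probability at least $1-\delta$ all answers satisfy*

$$|A(\boldsymbol q)-\langle\boldsymbol q,\boldsymbol\mu\rangle|\le\tau\|\boldsymbol q\|_2.\tag{5}$$

We apply this first to a general concept class $\mathcal C$. Suppose that an algorithm makes at most $k$ statistical queries of tolerance $\alpha$. Suppose also that for every marginal, every target in $\mathcal C$ and all valid answers, its output has error at most $\varepsilon$ with probability at least $1-\delta$.

**Theorem 4.** *Let the labels be given by a target in $\mathcal C$, and let $N\ge\tau^2/\alpha^2$, for which $N=\widetilde O(\alpha^{-2}\log(k/\delta))$ suffices. Answer the queries by Eq. (2) and Theorem 1.*

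*(a) With probability at least $1-2\delta$, the output misclassifies at most $\varepsilon N$ pool points.*

*(b) If the outputs lie in a class of VC dimension $D$, then with probability at least $1-3\delta$ the error under $p$ is at most $2\varepsilon+O(\sqrt{(D+\log(1/\delta))/N})$.*

*(c) For unrestricted outputs, classify a new pattern by inserting it as an unlabeled point at a random position among $N-1$ pool points and running the algorithm. The probability of a wrong prediction is at most $2\varepsilon+4\delta$.*

We turn next to linear classifiers. The following lemma is a weak form of known reweighting results (Forster, 2002; Cohen et al., 2015; Diakonikolas et al., 2021). We include a short proof.

**Lemma 5.** *For a nonempty set $S$ indexing nonzero integer vectors in $d$ dimensions, one can compute in polynomial time rational weights $\omega_i\ge0$, supported in $S$ and not all zero, such that $P_{ii}\le6d/|S|$ for every $i$.*

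**Lemma 6.** *Suppose that the pool is linearly separable, that $y_i\mu_i\ge1$ for all $i$, and that all answers satisfy Eq. (5). Then the algorithm of Section 4 stops in polynomial time, after at most $N^2\,\mathrm{poly}(d,b)$ queries. The predictions $\boldsymbol h$ of its output satisfy*

$$\langle\boldsymbol\mu,\boldsymbol h\rangle\ge N-30\tau\sqrt{dN}-96(1+\|\boldsymbol\mu\|_\infty)\tau^2d.$$

**Theorem 7.** *Let the prior be known, let the patterns have $b$-bit integer coordinates, and let the classes be linearly separable. An algorithm running in time $\mathrm{poly}(N,d,b,\log(1/\delta))$ on the pool outputs $\widehat{\boldsymbol w}$ such that, with probability at least $1-\delta$,*

$$p\big(\mathrm{sign}(\widehat{\boldsymbol w}^\top\boldsymbol x)\ne y\big)=O\left(\log^2N\sqrt{\log\frac{Nb}\delta}\,\bigg(\sqrt{\frac{\pi d}n}+\sqrt{\frac d{n'}}\bigg)\right).$$

Lastly, we replace PU data by noisy labels.

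**Theorem 8.** *Let $(\boldsymbol x,y)$ be as in Section 4. Suppose that we observe $N$ i.i.d. pairs $(\boldsymbol x,z)$, where $z$ is $y$ flipped with an unknown probability $\eta(\boldsymbol x)\le\eta$, and $\eta<1/2$ is a known rational number. A polynomial-time algorithm outputs $\widehat{\boldsymbol w}$ such that, with probability at least $1-\delta$,*

$$\Pr\big[\mathrm{sign}(\widehat{\boldsymbol w}^\top\boldsymbol x)\ne z\big]\le\eta+\widetilde O\left(\sqrt{\frac dN}+\frac d{(1-2\eta)^2N}\right).$$

*Here $\widetilde O$ hides powers of $\log(Nb/\delta)$. If $\eta(\boldsymbol x)\equiv\eta$, then Theorem 1 and Theorem 4(a,b) also hold for such data, without separability, with $\tau$ multiplied by $O(1/(1-2\eta))$.*

## 7. Conclusion

With a known prior, adaptive reuse of PU data costs only logarithmic factors. This holds for the supervised empirical risk of the pool, and for the true risk when the marginal is known. Consequently, the tolerance of a distribution-free statistical query algorithm bounds its PU sample size almost regardless of the number of queries. For separable classes, reweighted convex PU constraints give a linear classifier whose zero-one error is nearly parametric in both the sample size and the dimension. The results are theoretical, and we have not optimized the constants or logarithms.

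## A. Proofs

### A.1. Proof of Theorem 1

Condition on all pairs $(\boldsymbol x_i,y_i)$. The positive and the unlabeled sample each contribute the measure $\pi p(\boldsymbol x|y=1)/(1+\pi)$ to the positive part of the pool. A positive pool point therefore comes from the positive sample with probability $1/2$. The $s_i$ are independent, with $\Pr[s_i=j]=1/(2J)$ for each $j\le J$ when $y_i=1$, and $s_i=\infty$ when $y_i=-1$.

The vectors $\boldsymbol Y_1,\dots,\boldsymbol Y_{j-1}$ reveal exactly the groups with index below $j$. If $y_i=-1$ or $s_i<j$, then $Y_{j,i}=y_i$. Otherwise $s_i=j$ with conditional probability $1/(2J-j+1)$, and Eq. (3) has conditional mean $1$. Hence

$$\mathbb E[\boldsymbol Y_j\mid\boldsymbol Y_1,\dots,\boldsymbol Y_{j-1}]=\boldsymbol y\qquad(1\le j\le J).$$

By the tower rule, Lemma 3 applies with $\boldsymbol\mu=\boldsymbol y$.

By Eq. (6) below, each level makes at most $4B^2N/\theta^2\le N$ updates. Each update and each comparison costs $O(N)$ operations, which gives the operation count. □

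### A.2. Proof of Lemma 3

Fix the randomness of the procedure, and extend it arbitrarily to all possible sequences of answers. We work with the scaled queries $\boldsymbol q_1,\dots,\boldsymbol q_k$. Let $m_j$ be the total number of updates at level $j$, and let $M_j=\sum_{i\ge j}m_i$.

**Step 1: updates require correlation.** An update decreases $\|\boldsymbol\Delta_j-\boldsymbol c_j\|_2^2$ by

$$2\theta|\langle\boldsymbol q,\boldsymbol\Delta_j-\boldsymbol c_j\rangle|-\theta^2\|\boldsymbol q\|_2^2>\theta^2.$$

Thus all loops terminate. For the final $\boldsymbol c_j$, let $\boldsymbol u_j=\boldsymbol c_j/\|\boldsymbol c_j\|_2$, or $\boldsymbol u_j=\boldsymbol 0$ if $\boldsymbol c_j=\boldsymbol 0$. Summing the decreases gives

$$m_j\theta^2\le2\langle\boldsymbol\Delta_j,\boldsymbol c_j\rangle-\|\boldsymbol c_j\|_2^2\le\langle\boldsymbol\Delta_j,\boldsymbol u_j\rangle^2.\tag{6}$$

In particular, $m_0\le NB^2/\theta^2<N/4$.

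**Step 2: counting conditional transcripts.** Fix $1\le j<J$ and condition on $\boldsymbol Y_1,\dots,\boldsymbol Y_{j-1}$. This determines the targets of all levels below $j-1$.

A *record* of length $m$ is a list of $m$ triples $(t,i,\sigma)$ with $t\le k$, $j-1\le i<J$ and $\sigma=\pm1$. There are at most $(2kJ)^m$ such records. Each record defines a *replay* of the interaction, as follows. At query $t$, the levels below $j-1$ follow Eq. (4). Every other level $i$ adds $\sigma\theta\boldsymbol q_t$ once for each listed triple $(t,i,\sigma)$.

Under our conditioning, the replay of a fixed record is deterministic, and so is its final vector $\boldsymbol u_j$. The coordinates of $\boldsymbol\Delta_j$ are conditionally independent, centered, and bounded by $2B$. Hoeffding's inequality gives

$$\Pr\big[\langle\boldsymbol\Delta_j,\boldsymbol u_j\rangle^2>8B^2(m+1)L\big]\le2e^{-(m+1)L}.$$

The sum of these bounds over all $j$ and all records is at most

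$$2J\sum_{m\ge0}(2kJ)^m\Big(\frac\delta{8kJ}\Big)^{m+1}\le\frac\delta3.$$

By induction on $t$, the real interaction is the replay of its own record, which has length $M_{j-1}$. Outside the exceptional event, Eq. (6) therefore yields

$$m_j\le(M_{j-1}+1)/16\qquad(1\le j<J).\tag{7}$$

**Step 3: geometric decay.** If $M_{j-1}=0$, then $m_j=0$. So Eq. (7) implies $m_j\le M_{j-1}/8$ in all cases. Put $F=\sum_j2^jm_j$. Since $\sum_{j\ge1}2^jM_{j-1}\le\sum_i2^{i+2}m_i=4F$, we have $F\le m_0+F/2$. That is,

$$\sum_j2^jm_j\le2m_0.\tag{8}$$

It follows that $2^{J-1}m_{J-1}<N/2\le2^{J-1}$, and hence $m_{J-1}=0$.

**Step 4: the last vector is fresh.** Consider the modified interaction in which level $J-1$ is never updated. Its queries depend only on $\boldsymbol Y_1,\dots,\boldsymbol Y_{J-1}$. Conditionally on these vectors, Hoeffding's inequality shows that all its queries satisfy $|\langle\boldsymbol q_t,\boldsymbol Y_J-\boldsymbol\mu\rangle|\le\theta$, except with probability $2ke^{-L}\le\delta/4$. When $m_{J-1}=0$, the real and modified interactions coincide.

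Whenever an answer is given, $|\langle\boldsymbol q_t,\boldsymbol\Delta_j-\boldsymbol c_j\rangle|\le\theta$ at every level. Since $\sum_j\boldsymbol\Delta_j=\boldsymbol Y_J$, the answer is within $(J+1)\theta$ of $\langle\boldsymbol q_t,\boldsymbol\mu\rangle$. Undoing the scaling gives Eq. (5). □

### A.3. Proof of Lemma 5

Let $R=\max\{2,\sum_{i\in S}\|\boldsymbol x_i\|_2^2\}$, let $K$ be the least integer with $4^K\ge R^d$, and put $\lambda=6d/|S|$. Start with $\omega_i=1$ on $S$. While some $P_{ii}>\lambda$, halve $\omega_i$, or set it to zero if it already equals $2^{-K}$. There are at most $(K+1)|S|$ steps, each taking polynomial time. It remains to show that some weight survives.

Let $G=\sum_{\omega_i>0}\boldsymbol x_i\boldsymbol x_i^\top$ and $\Sigma=\sum_i\omega_i^2\boldsymbol x_i\boldsymbol x_i^\top$. The nonzero eigenvalues of $G$ are at most $R$. Their product is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. Each is therefore at least $R^{-d}$. As $4^{-K}G\preceq\Sigma\preceq G$, the nonzero eigenvalues of $\Sigma$ lie in $[4^{-2K},4^K]$.

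Writing $\Lambda_1,\dots,\Lambda_d$ for the eigenvalues of $\Sigma$, define

$$\Psi=\sum_{l=1}^d\ln\max\{1,4^{2K}\Lambda_l\}\in[0,\,3dK\ln4].$$

Setting a weight to zero cannot increase $\Psi$. Halving $\omega_i$ preserves the range of $\Sigma$. It multiplies the product of the nonzero eigenvalues by $1-\frac34\omega_i^2\boldsymbol x_i^\top\Sigma^+\boldsymbol x_i=1-\frac34P_{ii}$, so $\Psi$ falls by at least $3\lambda/4$.

Removing every weight would take $K|S|$ halvings. These would decrease $\Psi$ by at least $4.5dK>3dK\ln4$, which is impossible. □

### A.4. Proof of Lemma 6

In each round of the test, $\kappa<2\tau\sqrt{6d/|S|}\le1/2$. Eq. (5) gives $\|\boldsymbol a-P\boldsymbol\mu\|_\infty\le\kappa$. Thus, for every $\boldsymbol v'\in V$,

$$|\langle\boldsymbol a-\boldsymbol\mu,\boldsymbol v'\rangle|=|\langle\boldsymbol a-P\boldsymbol\mu,\boldsymbol v'\rangle|\le\kappa\|\boldsymbol v'\|_1.\tag{9}$$

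**The cuts are valid.** Suppose that the test returns $\boldsymbol u$. Then $\boldsymbol u^\top\boldsymbol w=\langle\boldsymbol a,\boldsymbol v\rangle-(1-2\kappa)\|\boldsymbol v\|_1\le0$.

Let $\boldsymbol w'$ be any strict separator of the pool, and put $v'_i=\omega_i\boldsymbol w'^\top\boldsymbol x_i$. Then $\boldsymbol v'\ne\boldsymbol 0$, and $y_i\mu_i\ge1$ implies $\langle\boldsymbol\mu,\boldsymbol v'\rangle\ge\|\boldsymbol v'\|_1$. By Eq. (9),

$$\boldsymbol u^\top\boldsymbol w'\ge(1-\kappa)\|\boldsymbol v'\|_1-(1-2\kappa)\|\boldsymbol v'\|_1>0.$$

**The algorithm stops.** Step 5 is reached only if $\boldsymbol v\ne\boldsymbol 0$, and it removes at least one index from $S$. A test thus has at most $N$ rounds and $N^2$ queries.

All numbers have polynomial length. Indeed, the queries depend only on $S$ and the pool, each $\boldsymbol c_j$ is a sum of at most $N$ scaled queries, and the values of $\gamma$ in one test solve a triangular linear system with entries $|v_i|$.

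The system $y_i\boldsymbol w^\top\boldsymbol x_i\ge1$ has a solution of norm at most $2^{\mathrm{poly}(d,b)}$. The ball of radius $2^{-b-1}/\sqrt d$ around it consists of strict separators, so every cut retains this ball. We use the standard guarantee for the central-cut ellipsoid method (Grötschel et al., 1988, Chapter 3). If it starts from a ball of radius $2^t$ and all cuts retain a fixed sub-ball of radius $2^{-t}$, it receives at most $\mathrm{poly}(d,t)$ cuts. Its running time is polynomial in $d$, $t$ and the length of the cuts. Some candidate is therefore accepted within $\mathrm{poly}(d,b)$ tests.

**An accepted candidate is accurate.** Index the rounds of the accepting test by $t$, and let $\boldsymbol r$ be the final residual. Since $v_{t,i}=h_i|v_{t,i}|$,

$$h_i(1-r_i)=\sum_t\gamma_tv_{t,i}.$$

No cut was returned, so Eq. (9) gives $\langle\boldsymbol\mu,\boldsymbol v_t\rangle\ge(1-3\kappa_t)\|\boldsymbol v_t\|_1$.

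Let $\rho_t$ be the sum of the residuals before round $t$. Then $\gamma_t\|\boldsymbol v_t\|_1=\rho_t-\rho_{t+1}$ and $|S_t|\ge\rho_t$. Hence

$$\sum_t3\kappa_t\gamma_t\|\boldsymbol v_t\|_1\le6\tau\sqrt{6d}\sum_t\frac{\rho_t-\rho_{t+1}}{\sqrt{\rho_t}}\le12\tau\sqrt{6dN}\le30\tau\sqrt{dN}.$$

It follows that

$$\langle\boldsymbol\mu,\boldsymbol h\rangle\ge N-\|\boldsymbol r\|_1-30\tau\sqrt{dN}-\|\boldsymbol\mu\|_\infty\|\boldsymbol r\|_1.$$

Acceptance implies $\|\boldsymbol r\|_1<96\tau^2d$, which gives the claim. □

### A.5. Proof of Theorem 2

The case $\theta\ge1$ is trivial. So assume $\theta<1$, which gives $L/\nu<54^{-2}$. Define

$$\Phi(c)=\mathbb E_X[\cosh c-1],\qquad G_j=\Delta_j(c_j)-\Phi(c_j).$$

**Deviations.** For a fixed bounded function $f$,

$$\mathbb E\,e^{\nu Y_j(f)}\le\exp\big(\nu\pi\,\mathbb E_1[e^f-1]\big).$$

We use the independence of the groups, the bound $\pi p(\boldsymbol x|y=1)\le p(\boldsymbol x)$, and, for $j=0$, the bound $e^f-1\le2\cosh f-1$. These give

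$$\mathbb E\,e^{\nu\Delta_j(f)}\le\exp\big(2\nu\Phi(f)+\nu\mathbb 1[j=0]\big).$$

Take $f=c/4$, and note that $\Phi(c/4)\le\Phi(c)/16$. By Markov's inequality, with probability at least $1-e^{-t}$,

$$\Delta_j(c)\le\Phi(c)/2+4\cdot\mathbb 1[j=0]+4t/\nu.$$

Apply this with $t=(m+1)L$ to every record of length $m$, as in Step 2 of Appendix A.2. For level $j\ge1$, we condition on the groups below $j$. For level $0$, we condition on nothing and record all levels, so we set $M_{-1}=M_0$. At any moment, the current $c_j$ is determined by the record so far. Hence, except with probability $\delta/3$, the following holds at all times, with $m_j$ and $M_j$ counting the updates made so far:

$$G_j+\Phi(c_j)/2\le4\cdot\mathbb 1[j=0]+4(M_{j-1}+1)L/\nu.\tag{10}$$

**Progress.** For $|t|\le1/2$, we have $\cosh(c+t)\le\cosh c+t\sinh c+t^2\cosh c$. An update made when $\Phi(c_j)\le10$ therefore increases $G_j$ by at least

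$$\frac{\theta^2}{22}-11\Big(\frac\theta{22}\Big)^2=\frac{\theta^2}{44}\ge\frac{64L}\nu.$$

We show by induction on the updates that $\Phi(c_j)\le10$ always holds at every level. If it held before each update so far, then $G_j\ge64m_jL/\nu$. For $j\ge1$, Eq. (10) then gives Eq. (7), and hence Eq. (8). In particular $M_0\le2m_0$. For $j=0$, Eq. (10) now gives

$$56m_0L/\nu+\Phi(c_0)/2\le4+4L/\nu\le5.$$

Thus $\Phi(c_0)\le10$, and $\Phi(c_j)\le8(2m_0+1)L/\nu\le10$ for $j\ge1$. This completes the induction.

**Accuracy.** The last display shows that $m_0<\nu/4\le2^{J-2}$ at all times. By Eq. (8), all loops terminate and $m_{J-1}=0$. Step 4 of Appendix A.2 now applies. For queries independent of group $J$, Hoeffding's inequality gives $|Y_J(q)-\pi\mathbb E_1[q]|\le\sqrt{2L/\nu}\le\theta$ for all $k$ queries, except with probability $\delta/4$. The $J$ levels add at most $J\theta$ to the error. □

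### A.6. Proof of Theorem 4

For a statistical query, the vector in Eq. (2) has $\|\boldsymbol q\|_2\le N^{-1/2}$. By Theorem 1, with probability at least $1-\delta$ all answers have tolerance $\tau/\sqrt N\le\alpha$ for the uniform distribution on the labeled pool. On this event, the interaction agrees with one in which any invalid answer is replaced by the exact value. The guarantee of the algorithm, applied to that distribution, proves (a).

The labeled pool is an i.i.d. sample from a distribution $\bar p$ with $p\le(1+\pi)\bar p\le2\bar p$. By the VC inequality, with probability at least $1-\delta$ the pool error and the error under $\bar p$ differ by $O(\sqrt{(D+\log(1/\delta))/N})$, uniformly over the class. This proves (b).

For (c), draw a pool of size $N$ and a uniform index $I$. By (a), point $I$ is misclassified with probability at most $\varepsilon+2\delta$. The prediction rule is this experiment conditioned on point $I$ coming from the unlabeled sample. That event has probability $1/(1+\pi)\ge1/2$. □

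### A.7. Proof of Theorem 7

We may assume $d\le N$, since the bound is otherwise trivial. Take $k$ to be the query bound of Lemma 6, and use failure probability $\delta/2$ in Theorem 1. Then $\tau=O(\log^2N\sqrt{\log(Nb/\delta)})$. If the algorithm exceeds its budget or receives a zero cut, it stops with an arbitrary output.

On the event of Theorem 1, Lemma 6 applies with $\boldsymbol\mu=\boldsymbol y$. The number of pool errors is $(N-\langle\boldsymbol y,\boldsymbol h\rangle)/2$, which is at most

$$\min\{N,\ 15\tau\sqrt{dN}+96\tau^2d\}\le25\tau\sqrt{dN}.$$

The output lies in a class of VC dimension $d$. The argument for Theorem 4(b) bounds its error under $p$ by $O(\tau\sqrt{d/N})$. Substituting the value of $N$ proves the theorem. □

### A.8. Proof of Theorem 8

Let $\beta=1-2\eta$, and condition on the pairs $(\boldsymbol x_i,y_i)$. Then $\mathbb E z_i=\beta t_i$ for some $t_i$ with $y_it_i\ge1$.

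**Cloning the labels.** Let $Q_\pm$ be the law of $J$ independent signs with mean $\pm\beta/J$. For $\boldsymbol\sigma\in\{1,-1\}^J$, subadditivity of $\tanh$ on $[0,\infty)$ gives

$$\frac{|Q_+(\boldsymbol\sigma)-Q_-(\boldsymbol\sigma)|}{Q_+(\boldsymbol\sigma)+Q_-(\boldsymbol\sigma)}=\tanh\Big(\Big|\sum_j\sigma_j\Big|\,\mathrm{artanh}\frac\beta J\Big)\le\beta.$$

Hence $\frac12(Q_++Q_-)+\frac{z_i}{2\beta}(Q_+-Q_-)$ is a probability distribution. Independently for each $i$, draw $\boldsymbol\sigma$ from it and set $Y_{j,i}=J\sigma_j/\beta$.

Averaged over $z_i$, the law of $\boldsymbol\sigma$ is $\frac{1+t_i}2Q_++\frac{1-t_i}2Q_-$. This law is exchangeable, so Lemma 3 applies with $B=J/\beta$. Let $\rho_i\in(-1,1)$ be the value of $(Q_+-Q_-)/(Q_++Q_-)$ on the first $J-1$ signs. Then

$$\mu_i=\frac{t_i+\rho_i}{1+t_i\rho_i},\qquad y_i\mu_i-1=\frac{(y_it_i-1)(1-y_i\rho_i)}{1+t_i\rho_i}\ge0,$$

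where the denominator is positive for every prefix that can occur. Moreover, $|\beta\mu_i|\le J$ and $\mathbb E[\beta\mu_i]=\mathbb E z_i$.

If $\eta(\boldsymbol x)\equiv\eta$, then $t_i=y_i$ and $\boldsymbol\mu=\boldsymbol y$. Lemma 3 and Appendix A.6 then prove the last assertion of the theorem.

**The error bound.** Assume again that $d\le N$. We have $\beta\tau=\widetilde O(1)$, so Lemma 6 gives

$$\frac1N\sum_i\beta\mu_ih_i\ge\beta-\widetilde O\Big(\sqrt{\frac dN}+\frac d{\beta^2N}\Big).$$

Without the conditioning, the pairs $(\boldsymbol x_i,\beta\mu_i)$ are i.i.d., and $\mathbb E[\beta\mu_i|\boldsymbol x_i]=\mathbb E[z_i|\boldsymbol x_i]$. We apply the VC inequality with multipliers bounded by $J$, which follows from symmetrization and contraction. Uniformly over linear classifiers, the left side differs from $\mathbb E[z\,\mathrm{sign}(\boldsymbol w^\top\boldsymbol x)]$ by $O(J\sqrt{(d+\log(1/\delta))/N})$.

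The error of $\widehat{\boldsymbol w}$ is $(1-\mathbb E[z\,\mathrm{sign}(\widehat{\boldsymbol w}^\top\boldsymbol x)])/2$, and $(1-\beta)/2=\eta$. Allotting failure probability $\delta/2$ to Lemma 3 and $\delta/2$ to the VC inequality finishes the proof. □
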